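# Two-sided majorants for Majorize-Minimize linesearch in barrier function optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the choice of the stepsize in descent algorithms for criteria that contain a barrier. We construct a tangent majorant that nowhere exceeds the log-quadratic majorant of Chouzenoux, Moussaoui and Idier. It also applies to inverse barriers, the Gamma likelihood, two roughness penalties, and logarithmic barriers for convex quadratic or semidefinite constraints. Its main feature is a reverse inequality. When the criterion is a convex quadratic plus $I$ weighted power barriers, one minimization of the majorant gives at least $1/K$ of the decrease of exact linesearch, whatever the point, the direction and the weights. The constant is $K=e$, $4$ and $3\sqrt3$ for entropic, logarithmic and inverse barriers. For such criteria and a fixed set of exponents, $O(I)$ real operations suffice to compute the minimizer to any fixed relative accuracy, or to compute a strong Wolfe stepsize. In contrast, no deterministic rule using a bounded number of values and derivatives of the whole barrier guarantees any positive fraction of the exact decrease.

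## 1. Introduction

Many inversion methods estimate a signal or an image by minimizing a criterion $F$ made of a data fidelity term and a penalty. The minimizer is usually approached by a descent algorithm

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad g_k=\nabla F(x_k).\tag{1}$$

Poisson likelihoods, entropies and interior point methods all introduce barrier terms in $F$, whose singularities complicate the choice of the stepsize $\alpha_k$.

Chouzenoux, Moussaoui and Idier [1, Theorem 1] obtained a log-quadratic tangent majorant of $F$ along $d_k$, and deduced a convergent Majorize-Minimize (MM) linesearch. Their theorem requires linear constraints and scalar barriers $\psi$ such that

$$-\frac2u\ddot\psi(u)\le\dddot\psi(u)\le0,\qquad u>0.\tag{2}$$

They leave inverse barriers, roughness penalties and nonlinear constraints open. Moreover, their bound is one-sided. For any fixed number of MM sub-iterations, the resulting decrease can be an arbitrarily small part of the decrease available along the line (Section 4).

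We address both limitations with a majorant in which each term has its own breakpoint. It contains that of [1] as a special case. For a convex quadratic plus power barriers, it lies between the criterion and a dilation of the criterion by the constant $K_q$ of Table 1.

| Barrier | Entropic | Hyperbolic | Logarithmic | Inverse |
|---|---|---|---|---|
| $\psi(u)$ | $u\log u$ | $-\sqrt u$ | $-\log u$ | $1/u$ |
| $q$ | $1$ | $3/2$ | $2$ | $3$ |
| $K_q$ | $e$ | $27/8$ | $4$ | $3\sqrt3$ |

*Table 1. Barriers with $\ddot\psi(u)\propto u^{-q}$, and their constants $K_q=q^{q/(q-1)}$, $K_1=e$.*

Section 2 describes the criteria and discusses existing strategies. Section 3 presents the majorant, its minimization and the convergence results. Section 4 works out three examples. The longer proofs are in the appendices.

## 2. Linesearch strategies for barrier functions

### 2.1. Formulation of the criterion

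Let $F=P+B$, where $B$ is a finite sum, with positive weights, of terms of the following types. The functions $u$ and $v$ are affine in $x$ and may change from term to term.

- **(a)** $\psi(u)$, where $\ddot\psi>0$ and $q^-\le-u\dddot\psi(u)/\ddot\psi(u)\le q^+$ on $(0,\infty)$, for some $q^-\ge0$ and $q^+\ge1$.
- **(b)** $-\log C(x)$ with $C$ a concave quadratic, or $-\log\det X(x)$ with $X$ affine and symmetric.
- **(c)** The Gamma likelihood term $\log u+y/u$, $y>0$.
- **(d)** The Itakura-Saito roughness term $u/v-\log(u/v)$.
- **(e)** The Kullback-Leibler roughness term $u\log(u/v)$.

The feasible domain $\mathcal C$ is the open convex set on which all the $u$, $v$, $C$ are positive and all the $X$ are positive definite. Condition (2) is type (a) with $(q^-,q^+)=(0,2)$. We call $B$ a *power barrier* if each term is of type (b), or of type (a) with $q^-=q^+$.

The first assumption below is in force throughout. The second is used only where stated.

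**Assumption 1.** *$P$ is differentiable on $\mathcal C$, and there are matrices $A(x')\succeq0$ such that, for $x,x'\in\mathcal C$,*

$$P(x)-P(x')-\nabla P(x')^T(x-x')\le\tfrac12(x-x')^TA(x')(x-x').\tag{3}$$

**Assumption 2.** *$B$ is a power barrier, and for some $\kappa\ge1$ the left side of (3) is always at least $1/\kappa$ times the right side.*

For a convex quadratic $P$, we take $A=\nabla^2P$ and $\kappa=1$.

### 2.2. Determination of the stepsize

Let $x\in\mathcal C$, let $d$ be a descent direction, and let $f(\alpha)=F(x+\alpha d)$ on its feasible interval $(\alpha_-,\alpha_+)$. We set $f=+\infty$ elsewhere. We judge a stepsize by the fraction of $f(0)-\inf f$ that it achieves. We also consider the strong Wolfe conditions

$$f(\alpha)\le f(0)+\sigma_1\alpha\dot f(0),\qquad|\dot f(\alpha)|\le\sigma_2|\dot f(0)|,\qquad0<\sigma_1<\sigma_2<1.\tag{4}$$

An *operation* is a real arithmetic operation, a comparison, an exponential or a logarithm. We count the work done once the coefficients of the restriction to the line are known. For type (b), these include the roots of $C$ or $\det X$ along the line.

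### 2.3. Existing strategies and their limits

Interpolation methods [2, 3] generate trial points until (4) holds. Majorization methods minimize an upper bound instead. At $\alpha'+t$, $t\ge0$, the tangent majorant of [1] at $\alpha'$ has curvature

$$d^TA(x+\alpha'd)d+Z_1+Z_2\Big(1-\frac t{\alpha_+-\alpha'}\Big)^{-2},\tag{5}$$

where $Z_1$ and $Z_2$ are the total curvatures at $\alpha'$ of the barrier terms whose arguments respectively increase and decrease. The other side is symmetric.

Related upper bounds are known for self-concordant functions [4], self-scaled and hyperbolic barriers [5, 6], and generalized self-concordant functions [7], which include inverse barriers. Separable majorants for Poisson likelihoods are developed in [8], and rational models have long been used for secular equations [9].

Other methods do reach a fixed fraction of the exact stepsize or decrease [10, 11], with a number of evaluations that depends on the instance. Bisection on a logarithmic scale reduces this dependence [12, 13]. Combined with Newton's method, it finds roots of suitable functions in $O(\log\log(R/\varepsilon))$ iterations, where $R$ is the search range [14].

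The next result shows that some dependence is unavoidable when the barrier is only accessed as a sum, as in [1–3, 10–13].

**Property 1.** *Let $J,p\ge1$ and $\varepsilon>0$. Consider a deterministic rule that knows $P$, $\alpha_\pm$ and the number of barrier terms. It obtains the value and first $p$ derivatives of $B$ along the line at $0$ and at $J$ adaptively chosen nonnegative points, then returns $\hat\alpha\ge0$. There is an instance, with $P$ a strictly convex quadratic and $B$ a weighted logarithmic barrier of $O(pJ2^J)$ terms, for which*

$$f(0)-f(\hat\alpha)\le\varepsilon\,(f(0)-\min f).$$

*Proof.* See Appendix A. □

Thus, for fixed $p$, such rules need $\Omega(\log I)$ evaluations of a sum of $I$ terms to secure a fixed fraction. The construction below works on the individual terms.

## 3. Majorize-Minimize linesearch

### 3.1. An envelope of the criterion along the line

Put $\Phi_q(u)=u^{1-q}/(1-q)$ for $q\neq1$ and $\Phi_1(u)=\log u$, so that $\dot\Phi_q(u)=u^{-q}$. A *power slope* is a function

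$$E(t)=e_0+mt+\sum_{i\in\mathcal I_-}w_i\Phi_{q_i}(r_i+t)-\sum_{i\in\mathcal I_+}w_i\Phi_{q_i}(r_i-t),\qquad0\le t<r_+=\min_{i\in\mathcal I_+}r_i,\tag{6}$$

with $m\ge0$, $w_i,r_i,q_i>0$, and $q_i\ge1$ on $\mathcal I_+$. A minimum over the empty set is $+\infty$. Let $G(t)=\int_0^tE$, and set $E=G=+\infty$ on $[r_+,\infty)$. If $r_+$ is finite, then $E(t)\to+\infty$ as $t\uparrow r_+$.

**Lemma 1.** *For each $\alpha'\in(\alpha_-,\alpha_+)$ and $s=\pm1$, there is an explicit power slope with $E(0)=s\dot f(\alpha')$ such that*

$$f(\alpha'+st)-f(\alpha')\le G(t),\qquad t\ge0.\tag{7}$$

*It has at most $I$ terms and its exponents lie in a finite set $\mathcal Q$, where $I$ and $\mathcal Q$ depend only on $B$. Equality holds in (7) if $P$ is a convex quadratic and $B$ is a power barrier.*

*Proof.* See Appendix B. □

For a barrier of type (a), $I$ is the number of constraints and $\mathcal Q$ consists of the nonzero $q^\pm$.

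### 3.2. Construction of the majorant function

For the slope of Lemma 1, define

$$\zeta_i=w_ir_i^{-q_i},\qquad Z=\sum_{i\in\mathcal I_+}\zeta_i,\qquad\bar t=\min_{i\in\mathcal I_+}\frac{r_i}{\max(1,q_i/2)},\qquad K=\max_{q\in\mathcal Q}K_q.$$

Let $H$ be given on $[0,\bar t)$ by $H(0)=0$, $\dot H(0)=s\dot f(\alpha')$ and

$$\ddot H(t)=m+\sum_{i\in\mathcal I_-}\zeta_i\min\Big\{1,\Big(\frac{r_i}{q_it}\Big)^{q_i}\Big\}+\frac Z{(1-t/\bar t)^2},\tag{8}$$

and let $H=+\infty$ on $[\bar t,\infty)$. It is convex, and $C^2$ where finite. The proposed majorant is

$$h(\alpha'+st,\alpha')=f(\alpha')+H(t).$$

Beyond its breakpoint $r_i/q_i$, the $i$th curvature in (8) equals $w_i(q_it)^{-q_i}$. This no longer involves $r_i$, so all such terms with the same exponent can be merged.

**Theorem 1.** *Let $F$ be as in Section 2.1, under Assumption 1.*

*(i) The function $h(\cdot,\alpha')$ is a tangent majorant of $f$ at $\alpha'$. More precisely, for all $t\ge0$,*

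$$f(\alpha'+st)-f(\alpha')\le G(t)\le H(t)\le\frac{G(Kt)}K.$$

*(ii) If all terms are of type (a) with $q^+\le2$, then $h$ nowhere exceeds the majorant of [1, Theorem 1]. The two coincide if every $q^-$ is taken to be zero.*

*(iii) Under Assumption 2, with $K'=\max(K,\kappa)$, for all $\alpha$,*

$$f(\alpha)\le h(\alpha,\alpha')\le f(\alpha')+\frac{f(\alpha'+K'(\alpha-\alpha'))-f(\alpha')}{K'}.\tag{9}$$

*Proof.* See Appendix C. □

**Remark 1.** The conclusion of [1] expects a log-quadratic majorant to be unsuitable for the inverse barrier. The logarithmic form is in fact sufficient on $\mathcal I_+$, provided that its pole is moved to $2/3$ of the distance to the constraint. A pole inside the feasible interval also occurs in the self-concordant bound of [4].

### 3.3. Minimization of the tangent majorant

We locate the piece of $H$ containing its minimizer by median selection [15]. This technique is borrowed from breakpoint algorithms for resource allocation [16, 17].

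**Theorem 2.** *Suppose that $E(0)<0$ and that $E$ has a zero $t_E$. Then $H$ has a unique minimizer $t_H$, and $t_E/K\le t_H\le t_E$. For $\eta\in(0,1)$, a point of $[(1-\eta)t_H,t_H]$ can be computed in $O(I)$ operations, with a constant depending only on $\mathcal Q$ and $\eta$.*

*If $q_i=2$ on $\mathcal I_-$, then $t_H$ is a root of a polynomial of degree at most three, obtained in $O(I)$ operations. If $q_i\in\{2,3\}$ on $\mathcal I_-$, the degree is at most four.*

*Proof.* See Appendix D. □

The stepsize therefore has a closed form for logarithmic and inverse barriers. In general, fix $\eta\in[0,1)$ and define the stepsize as $\alpha^J$, where

$$\alpha^0=0,\qquad\alpha^{j+1}=\alpha^j+s^jt^j,\qquad s^j=-\operatorname{sign}\dot f(\alpha^j),\qquad t^j\in[(1-\eta)t_H,t_H].\tag{10}$$

Here $H$ is built at $(\alpha^j,s^j)$, and the sequence stays constant once $\dot f(\alpha^j)=0$. Majorization and convexity of $H$ give

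$$f(\alpha^{j+1})-f(\alpha^j)\le H(t^j)\le(1-\eta)\min H\le0.\tag{11}$$

The recurrence is well defined if $\{\alpha:f(\alpha)\le f(0)\}$ is bounded. Indeed, if $E$ had no zero, then $r_+=\infty$, and by (7) this set would contain a half-line.

### 3.4. Convergence analysis

#### 3.4.1. Comparison with exact linesearch

**Property 2.** *Under Assumptions 1 and 2, if $\{\alpha:f(\alpha)\le f(0)\}$ is bounded, then*

$$f(\alpha^J)-\inf f\le\Big(1-\frac{1-\eta}{\max(K,\kappa)}\Big)^J\big(f(0)-\inf f\big).$$

*Proof.* Taking the infimum over $\alpha$ in the second inequality of (9) gives $\min H\le(\inf f-f(\alpha^j))/K'$. Insert this into (11) and iterate. □

With $P$ quadratic and $\eta=0$, a single sub-iteration achieves at least $1/K$ of the exact decrease. This bound is independent of the weights, the number of constraints and the distance to the boundary.

#### 3.4.2. Accurate stepsizes and Wolfe conditions

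The exact minimizer may be extremely close to $\alpha_+$. Applying the same construction backwards from $\alpha_+$ handles this case too.

**Theorem 3.** *Let $P$ be a convex quadratic and $B$ a power barrier, and suppose that $f$ has a minimizer $\alpha^*$. For $\varepsilon\in(0,1/4]$, a stepsize with*

$$|\alpha-\alpha^*|\le\varepsilon\min(\alpha^*,\alpha_+-\alpha^*),\qquad|\dot f(\alpha)|\le\varepsilon|\dot f(0)|$$

*can be computed in $O(I\log\log(1/\varepsilon))$ operations, with a constant depending only on $\mathcal Q$. A stepsize satisfying (4) can be computed in $O(I)$ operations, with a constant depending only on $\mathcal Q$, $\sigma_1$ and $\sigma_2$.*

*Proof.* See Appendix E. □

#### 3.4.3. Convergence of the descent algorithm

Finally, [1, Theorem 2] extends to all the criteria of Section 2.1. The compactness hypothesis below is the one that [1, Appendix C] derives from its assumption on the level set.

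**Theorem 4.** *Under Assumption 1, suppose that $\mathcal L_0=\{x\in\mathcal C:F(x)\le F(x_0)\}$ is compact and that $A$ is bounded on it. Let $\alpha_k$ be given by (10) with any $J\ge1$. There is $c>0$, independent of $k$ and $J$, such that*

$$F(x_k)-F(x_{k+1})\ge c\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}.\tag{12}$$

*If moreover $-g_k^Td_k\ge\nu\|g_k\|\|d_k\|$ for some $\nu>0$, then $\sum_k\|g_k\|^2<\infty$.*

*Proof.* By (11), the iterates stay in $\mathcal L_0$. By compactness and the last paragraph of Appendix B, there is $\Lambda>0$ such that, at the first sub-iteration,

$$\|g_k\|\le\Lambda,\qquad\ddot H(0)\le\Lambda\|d_k\|^2,\qquad1/\bar t\le\Lambda\|d_k\|.$$

Let $\Lambda'=\max(4\Lambda,2\Lambda^2)$. By (8), $\ddot H\le\Lambda'\|d_k\|^2$ on $[0,\bar t/2]$. This interval contains $t_0=|g_k^Td_k|/(\Lambda'\|d_k\|^2)$, so

$$\min H\le H(t_0)\le-\frac{(g_k^Td_k)^2}{2\Lambda'\|d_k\|^2}.$$

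Now (11) gives (12) with $c=(1-\eta)/(2\Lambda')$. Since $F$ is bounded below on $\mathcal L_0$, summing (12) proves the last claim. □

## 4. Examples

### 4.1. Logarithmic barrier

Let $f(\alpha)=\varepsilon\alpha^2/2-\log(1+\alpha)$ with $0<\varepsilon<1$. By (5), the iterates of [1] satisfy $1+\alpha^{j+1}\le2(1+\alpha^j)$. After $J$ sub-iterations, their decrease is at most $J\log2$.

The new majorant has slope $\varepsilon t-1/(4t)$ for $t\ge1/2$, so $t_H=1/(2\sqrt\varepsilon)$. One sub-iteration decreases $f$ by $\log(1+1/(2\sqrt\varepsilon))-1/8$. This is unbounded as $\varepsilon\to0$. It is within $\log2+1/8$ of the exact decrease, since $\alpha^*\le1/\sqrt\varepsilon$.

### 4.2. Entropic barrier

Let $f(\alpha)=(1+\alpha)\log(1+\alpha)-(1+\gamma)\alpha$ with $\gamma\ge1$. The exact decrease is $e^\gamma-1-\gamma$. The iterates based on (5) satisfy $1+\alpha^J\le(1+\gamma)^J$, so their decrease is at most $\gamma(1+\gamma)^J$. The new stepsize is $t_H=e^{\gamma-1}$. As $\gamma\to\infty$ with $J$ fixed, the achieved fractions tend to $0$ and $2/e$ respectively.

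### 4.3. Inverse barrier

The function $f(\alpha)=(1-\alpha)^{-1}-(1+\gamma)\alpha$, $\gamma>0$, is not covered by (2). Here $Z=2$ and $\bar t=2/3$, which gives $t_H=2\gamma/(4+3\gamma)$. The exact stepsize is $1-(1+\gamma)^{-1/2}$.

## 5. Conclusion

The proposed majorant tightens that of [1] and covers the inverse barriers and roughness penalties left open there, together with two classes of nonlinear constraints. Under Assumption 2, it achieves a fixed fraction of the exact decrease at a cost linear in the number of terms.

For the other criteria of Section 2.1, the uniform comparison is proved only with the envelope $G$. The operation counts assume exact real arithmetic, and practical running times have not been measured.

## Appendix A. Proof of Property 1

### A.1. Answers given to the rule

Let $n=(J+2)(p+1)$ and $\ell=2^{J+2}$, and let $M>n+3$ be large. Define

$$\mathcal A=\{iM^l:1\le i\le n+3,\ 0\le l\le\ell\},\qquad I=|\mathcal A|=O(pJ2^J).$$

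Put $\chi(t,a)=t-a\log(1+t/a)$, so that $\chi\ge0$ and $\partial_t\chi=t/(t+a)$. Let

$$f_0(t)=-t+\frac{t^2}{2M^\ell}+\frac1{2I}\sum_{a\in\mathcal A}\chi(t,a).$$

We announce $I$, $P(t)=3t/2+t^2/(2M^\ell)$, $\alpha_-=-1$ and $\alpha_+=\infty$.

Start with $[l_1,l_2]=[0,\ell]$ and declare the point $0$ *low*. For each further query $t$, let $l=(l_1+l_2)/2$. If $t\le M^l$, declare $t$ low and set $l_1=l$. Otherwise declare it *high* and set $l_2=l$. Answer as if $f=f_0$ near low points and $f=f_0+2t$ near high points. Treat $\hat\alpha$ as one more query.

At the end, $l_2=l_1+2$. With $L=M^{l_1}$ and $U=M^2L$, low points lie in $[0,L]$ and high points in $[U,\infty)$.

### A.2. An instance consistent with the answers

We seek

$$\rho(t)=\sum_a\gamma_a\chi(t,a)=2\chi(t,ML)+\sum_{i=1}^n\xi_i\chi(t,iL)+\sum_{i=1}^{n+3}\xi_i'\chi(t,iU)$$

such that $\rho$ has zeros of multiplicity at least $p+1$ at the low points, and $\rho-2t$ has such zeros at the high points. Impose

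$$\sum\gamma_a=2,\qquad\sum\gamma_a\frac aU=0,\qquad\sum\gamma_a\frac aU\log\frac aU=0.\tag{A.1}$$

With $\Psi(u)=\chi(u,1)/u^2$, we then have $\rho(Lu)=Lu^2R_1(u)$ and $\rho(U/v)-2U/v=-UvR_2(v)$, where

$$R_1(u)=\sum\gamma_a\frac La\Psi\Big(\frac{Lu}a\Big),\qquad R_2(v)=\sum\gamma_a\frac aU\,\frac{\log(1+av/U)}v.$$

Both functions are analytic on $[0,1]$. It suffices that each vanish on a prescribed list of $n$ nodes of $[0,1]$, counted with multiplicity and padded if necessary. Express this by the vanishing of the $n$ successive divided differences, and group (A.1) with the conditions on $R_2$. As $M\to\infty$, the system has the form

$$T_1\xi+o(1)\,\xi'=o(1),\qquad O(1)\,\xi+T_2\xi'=o(1),\tag{A.2}$$

uniformly in the nodes and in $l_1$. The square matrices $T_1,T_2$ depend only on the nodes, and do so continuously. We show that they are invertible.

Suppose $T_1\xi=0$ and let $\varphi(u)=\sum\xi_i\chi(u,i)$. Then $\dot\varphi=uN(u)/\prod_{i\le n}(u+i)$ with $N$ a polynomial of degree less than $n$. If $\mu$ nodes equal $0$, then $N$ has a zero of multiplicity at least $\mu$ there. Since $\varphi(0)=0$, Rolle's theorem gives $n-\mu$ positive zeros of $N$. Hence $N=0$ and $\xi=0$.

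Suppose $T_2\xi'=0$ and let $\varphi(u)=\sum\xi_i'\chi(u,i)$. If $\mu$ nodes equal $0$, then $\varphi=O(u^{-1-\mu})$ and $\dot\varphi=O(u^{-2-\mu})$ at infinity. Thus $\dot\varphi=uN(u)/\prod_{i\le n+3}(u+i)$ with $\deg N\le n-\mu$. But $\varphi$ vanishes at $0$, at infinity, and $n-\mu$ times in between. So $N$ has $n-\mu+1$ positive zeros, and $\xi'=0$.

By compactness of the set of nodes, $T_1^{-1}$ and $T_2^{-1}$ are uniformly bounded. For large $M$, (A.2) therefore has a solution, which tends uniformly to $0$. We can thus fix $M\ge40/\varepsilon$ in advance so that

$$|\xi_i|,|\xi_i'|<\frac1{2I},\qquad\|\xi\|_1+\|\xi'\|_1+\frac1M\le\frac1{20}.$$

In $f=f_0+\rho$, the coefficients of the $\chi(\cdot,a)$ are positive and sum to $5/2$. Hence $f$ is $P$ plus a weighted logarithmic barrier, and it agrees with all the answers.

### A.3. Comparison of the decreases

If $\hat\alpha$ is low, then $f(\hat\alpha)\ge-\hat\alpha\ge-L$. If it is high, then $f(\hat\alpha)=f_0(\hat\alpha)+2\hat\alpha>0=f(0)$. On $[0,ML/10]$,

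$$\dot f\le-1+\tfrac12+\tfrac2{11}+\tfrac1{20}<-\tfrac14.$$

So $\min f\le-ML/40$, and the achieved fraction is at most $40/M\le\varepsilon$. □

## Appendix B. Proof of Lemma 1

We bound each term by a function of $t$ with the same value and slope at $0$. The term $P$ contributes $d^TA(x+\alpha'd)d$ to $m$, and concave terms are replaced by their tangents.

A term with second derivative at most $\zeta(1+\lambda t)^{-q}$, $\zeta>0$, contributes a term of (6) with $r=1/|\lambda|$ and $w=\zeta r^q$. It belongs to $\mathcal I_-$ if $\lambda>0$ and to $\mathcal I_+$ if $\lambda<0$. When $\lambda q=0$, we add $\zeta$ to $m$ instead.

Along the line, write $u=u_0(1+\lambda_1t)$ and $v=v_0(1+\lambda_2t)$. Weights only multiply $\zeta$, so we omit them.

**(a)** The function $u^{q^-}\ddot\psi(u)$ is nonincreasing and $u^{q^+}\ddot\psi(u)$ is nondecreasing. The bound thus holds with $\zeta=u_0^2\lambda_1^2\ddot\psi(u_0)$ and $\lambda=\lambda_1$, taking $q=q^-$ if $\lambda_1>0$ and $q=q^+$ if $\lambda_1<0$. It is an equality when $q^-=q^+$.

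**(b)** Along the line, $C$ or $\det X$ is a positive multiple of $\prod_l(1+\lambda_lt)$ with real $\lambda_l$. For $C$, this follows from concavity and positivity at $0$. For $X=X_0+tX_1$, the $\lambda_l$ are the eigenvalues of $X_0^{-1/2}X_1X_0^{-1/2}$. Each nonconstant factor gives an exact term with $q=2$ and $\zeta=\lambda_l^2$.

**(c)** The term $\log u$ is concave, and $y/u$ is of type (a) with $q^\pm=3$.

**(d)** The term $\log v$ is concave and $-\log u$ is of type (a). The second derivative of $u/v$ is

$$2(u_0/v_0)\lambda_2(\lambda_2-\lambda_1)(1+\lambda_2t)^{-3}.$$

So $u/v$ is either concave or a term with $q=3$. The second case applies whenever $v$ vanishes strictly before $u$, since then $\lambda_2<\min(0,\lambda_1)$.

**(e)** The second derivative is

$$u_0(\lambda_1-\lambda_2)^2(1+\lambda_1t)^{-1}(1+\lambda_2t)^{-2}.$$

Take $q=3$, $\lambda=\min(\lambda_1,\lambda_2)$ and $\zeta=u_0(\lambda_1-\lambda_2)^2$. If $\lambda_1=\lambda_2$, take $\zeta=u_0\lambda^2$ instead.

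In every case, the first constraint met along the half-line yields a term of $\mathcal I_+$. Hence $r_+$ is the distance from $\alpha'$ to the end of the feasible interval. Integrating twice and summing proves (7) and the equality case.

On a compact subset of $\mathcal C$, these formulas give $|\lambda|=O(\|d\|)$ and $\zeta=O(\|d\|^2)$ uniformly. For type (b), this holds because $\sum_l\lambda_l^2$ is the second derivative of the term in the direction $d$. □

## Appendix C. Proof of Theorem 1

### C.1. Comparison of the slopes

For $q>0$, $r\ge0$ and $t>0$, define

$$\Theta_q(t,r)=\begin{cases}\Phi_q(r)+r^{-q}t,&t\le r/q,\\ \Phi_q(K_qt),&t\ge r/q.\end{cases}$$

For $r>0$, the branches agree at $t=r/q$. Indeed, $K_q^{1-q}=q^{-q}$, so both equal $r^{1-q}/(q(1-q))$ if $q\ne1$, and both equal $1+\log r$ if $q=1$. The derivative in $t$ is $\min\{r^{-q},(qt)^{-q}\}$. Consequently $\dot H=\hat E$ on $(0,\bar t)$, where

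$$\hat E(t)=e_0+mt+\sum_{\mathcal I_-}w_i\Theta_{q_i}(t,r_i)-\sum_{\mathcal I_+}w_i\Phi_{q_i}(r_i)+\frac{Zt}{1-t/\bar t}.\tag{C.1}$$

Set $\hat E=+\infty$ on $[\bar t,\infty)$. For $t>0$, formulas (6) and (C.1) still make sense if $r_i=0$ for some $i\in\mathcal I_-$. We allow this in the next lemma and in Appendix D.

**Lemma 2.** *For all $t>0$ and $K'\ge K$, we have $E(t)\le\hat E(t)\le E(K't)$.*

*Proof.* Since $E$ is nondecreasing, we may take $K'=K$. The affine part is immediate.

*Terms of $\mathcal I_-$.* Agreement of the branches for $r=1$ and concavity of $\Phi_q$ give

$$\Phi_q(K_q/q)=\Phi_q(1)+1/q\ge\Phi_q(1+1/q).$$

Therefore $K_q\ge1+q$. We claim that

$$\Phi_q(r+t)\le\Theta_q(t,r)\le\Phi_q(r+K_qt).\tag{C.2}$$

For $t\ge r/q$, this follows from $r+t\le(1+q)t\le K_qt\le r+K_qt$. For $t\le r/q$, the first inequality is the tangent bound for a concave function. The second compares an affine function with a concave one. It holds at $t=0$ and at $t=r/q$, hence in between. This proves (C.2), in which $K_q$ may then be increased to $K$.

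*Terms of $\mathcal I_+$.* Suppose $\mathcal I_+\neq\emptyset$, and let

$$V(t)=\sum_{\mathcal I_+}\zeta_i\int_0^t(1-\tau/r_i)^{-q_i}\,d\tau$$

be the increment of these terms in $E$. Put $\beta_i=\max(1,q_i/2)$. For $\tau<\bar t$, Bernoulli's inequality gives

$$(1-\tau/r_i)^{q_i}\ge(1-\tau/r_i)^{2\beta_i}\ge(1-\beta_i\tau/r_i)^2\ge(1-\tau/\bar t)^2.$$

Thus $V(t)\le Zt/(1-t/\bar t)$ for $t<\bar t$.

Conversely, $\beta_i\le q_i\le K-1$, so $\bar t\ge r_+/(K-1)$. If $Kt<r_+$, then $1-t/\bar t>1/K$, and

$$\frac{Zt}{1-t/\bar t}\le ZKt\le V(Kt).$$

Adding these inequalities to (C.2) proves $E(t)\le\hat E(t)$ for $t<\bar t$, and $\hat E(t)\le E(Kt)$ for $Kt<r_+$. In the remaining cases the larger side is $+\infty$. □

### C.2. Majorizing properties

Integrating Lemma 2 and using (7) proves (i).

Under the hypothesis of (ii), $\bar t=r_+$. Replacing each minimum in (8) by $1$ gives (5), or its mirror image if $s=-1$. Both majorants have the same value and slope at $\alpha'$, so the inequality follows by integration. If all $q^-$ vanish, then $\mathcal I_-$ is empty and the curvatures are equal.

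For (iii), write $\alpha=\alpha'+st$. We may assume $K't<r_+$. Integrating Lemma 2 for the power slope with $m$ replaced by $0$ gives

$$H(t)-\frac{mt^2}2\le\frac1{K'}\Big[G(K't)-\frac{m(K't)^2}2\Big].$$

Under Assumption 2, the barrier terms of $G$ are exact and $m=d^TA(x+\alpha'd)d$. Hence, for $0\le\tau<r_+$,

$$f(\alpha'+s\tau)-f(\alpha')\ge G(\tau)-\frac{m\tau^2}2+\frac{m\tau^2}{2\kappa}.$$

Taking $\tau=K't$ and using $K'\ge\kappa$ yields (9). □

## Appendix D. Proof of Theorem 2

When some $r_i$ vanish, the hypothesis $E(0)<0$ is read as $E(0^+)\in[-\infty,0)$.

Since $E$ is not constant, $\hat E$ is continuous and strictly increasing on $(0,\bar t)$. It tends to $+\infty$ at $\bar t$ if $\bar t$ is finite. Lemma 2 gives $\hat E(t_E/K)\le0\le\hat E(t_E)$. So $\hat E$ has a unique zero $t_H\in[t_E/K,t_E]$.

We maintain a bracket $(t_1,t_2)\ni t_H$, initially $(0,\bar t)$. To *test* a point of the bracket is to evaluate $\hat E$ there and move the appropriate endpoint to it. We stop if the value is zero. Points outside the bracket need no test.

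### D.1. Elimination of the breakpoints

Call $i\in\mathcal I_-$ *undecided* if $r_i/q_i$ lies in the bracket. Every other term of $\mathcal I_-$ keeps a single branch there, which is affine either in $t$ or in $\Phi_{q_i}(t)$. The sum of these terms is stored in $|\mathcal Q|+2$ coefficients.

With $N$ undecided terms, the median of their breakpoints is found in $O(N)$ operations [15] and tested in $O(N+|\mathcal Q|)$ operations. At least half of these terms then become decided and are added to the stored coefficients. After $O(I)$ operations in total, we have on the bracket

$$\hat E(t)=C+C_0t+\sum_{q\in\mathcal Q}C_q\Phi_q(t)+\frac{Zt}{1-t/\bar t},\qquad C_0,C_q\ge0.\tag{D.1}$$

Multiplying by $t(1-t/\bar t)$ or by $t^2(1-t/\bar t)$ proves the two statements on polynomials. From now on, a test costs $O(|\mathcal Q|)$ operations.

### D.2. A bracket of bounded ratio

If $\bar t$ is finite, test $\bar t/2$. If then $t_1\ge\bar t/2$, the ratio $t_2/t_1$ is at most $2$ and this step is complete. In all other cases, the derivative of $\hat E$ on the bracket lies between $S$ and $4S$, where

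$$S(t)=(C_0+Z)+\sum_{q\in\mathcal Q}C_qt^{-q}.$$

Test $t=1$ and every point at which two nonzero monomials of $S$ are equal. One monomial $Dt^{-p}$ is now the largest throughout the bracket. With $n=|\mathcal Q|+1$,

$$Dt^{-p}\le\frac{d\hat E}{dt}\le4nDt^{-p}.\tag{D.2}$$

*Case $p\ne1$.* Let $\tau=t_1$ if $p<1$ and $\tau=t_2$ if $p>1$. The limit $\hat E(\tau)$ is finite by (D.2), even if $\tau$ is $0$ or $\infty$, and it is read from (D.1). Integrating (D.2) between $\tau$ and $t_H$ gives

$$\frac Y{4n}\le t_H^{1-p}\le Y,\qquad Y=\tau^{1-p}+\frac{|1-p|\,|\hat E(\tau)|}D.$$

*Case $p=1$.* Any other monomial $D_qt^{-q}$ of $S$ satisfies $0\le D_qt^{1-q}\le D$ on the bracket. Its integral over the bracket is therefore at most $D/|1-q|$. Moreover, $d\hat E/dt-D/t$ is nonnegative and at most four times the sum of these monomials. Because of the test at $1$, some endpoint $\tau$ is positive and finite. Integration gives

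$$\Big|\frac{\hat E(\tau)}D-\log\frac\tau{t_H}\Big|\le4\sum_{q\in(\mathcal Q\cup\{0\})\setminus\{1\}}\frac1{|1-q|}.$$

In both cases, we obtain an explicit interval containing $t_H$ whose endpoint ratio is bounded in terms of $\mathcal Q$. We intersect it with the bracket.

### D.3. Final refinement

Testing the geometric mean of the endpoints halves the logarithm of their ratio. After a number of tests depending only on $\mathcal Q$ and $\eta$, the ratio is at most $1/(1-\eta)$. We return the left endpoint. □

## Appendix E. Proof of Theorem 3

### E.1. Localization from both ends

Take $\alpha'=0$ and $s=1$. By Lemma 1, $E=\dot f$, $r_+=\alpha_+$, and all exponents are at least $1$. Put $\delta=\min(\alpha^*,r_+-\alpha^*)$ and $\bar q=\max\mathcal Q$.

Theorem 2 with $\eta=1/2$ gives $a$ such that $a\le\alpha^*\le2Ka$.

If $r_+$ is finite, consider $t\mapsto-E(r_+-t)$. It has the form (6) with the index sets exchanged. The distances become $r_i-r_+\ge0$ for the former $\mathcal I_+$, and $r_i+r_+$ for the former $\mathcal I_-$. Its zero is $r_+-\alpha^*$. Appendix D, which allows zero distances, gives $b$ such that $b\le r_+-\alpha^*\le2Kb$.

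In $O(I)$ operations we have thus enclosed $\alpha^*$ in a subinterval of $(0,r_+)$ of length at most $2K\delta$. After $\lceil\log_2(16K\bar q)\rceil$ bisections, we have a point of

$$W=\{t:|t-\alpha^*|\le\delta/(8\bar q)\}.$$

### E.2. Newton iterations

On $W$, every argument $r_i\pm t$ in (6) is at least $\delta/2$, so $|\ddot E|\le(2\bar q/\delta)\dot E$. In particular, $\dot E$ varies by a factor at most $e^{1/4}$ on the segment joining $\alpha^*$ to any $t\in W$.

Let $z(t)=2\bar q|t-\alpha^*|/\delta$, which is at most $1/4$ on $W$. For the Newton iterate $t^+=t-E(t)/\dot E(t)$, Taylor's formula gives

$$z(t^+)\le\tfrac12e^{1/4}z(t)^2\le z(t)^2.$$

The iterates stay in $W$, and $z\le\varepsilon/7$ after $O(\log\log(1/\varepsilon))$ steps of cost $O(I)$. This proves the bound on $|\alpha-\alpha^*|$.

Next, $|E(t)|\le e^{1/4}\dot E(\alpha^*)|t-\alpha^*|$ on $W$. Integrating $\dot E$ over the left half of $W$ gives $|E(0)|\ge e^{-1/4}\dot E(\alpha^*)\delta/(8\bar q)$. Hence

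$$|E(t)|\le4e^{1/2}z(t)\,|E(0)|\le\varepsilon|E(0)|.$$

### E.3. Wolfe conditions

Let $\sigma=(\sigma_1+\sigma_2)/2$. The power slope $E-\sigma E(0)$ is negative at $0$ and positive at $\alpha^*$. Apply the preceding procedure to it with $\varepsilon=\min\{1/4,(\sigma_2-\sigma_1)/2\}$. The result satisfies

$$\sigma_2\dot f(0)\le\dot f(\alpha)\le\sigma_1\dot f(0)<0.$$

This gives the second condition of (4). The first follows from convexity, since $f(\alpha)-f(0)\le\alpha\dot f(\alpha)$. □
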